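# The Complexity of Verifying Differential Privacy with Imperfect Coins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how hard it is to verify that a loop-free probabilistic program is differentially private when its coins are slightly biased and correlated. We model programs as randomized Boolean circuits and their coins as Santha–Vazirani sources. For fair coins, Gaboardi, Nissim and Purser placed the verification of both pure and approximate privacy in the counting hierarchy. We show that, for every fixed positive bias, deciding $\varepsilon$-differential privacy is PSPACE-complete and deciding $(\varepsilon,\delta)$-differential privacy is coNEXP-complete. The second result holds even if all coins but one are fair.

We then prove that every violation of privacy is witnessed, at the same $\varepsilon$ and with a polynomial loss in $\delta$, by a conjunction of parities of output bits. This yields a transition in the complexity of approximation. For circuits of size $s$, distinguishing a constant $\delta$ from $\delta\le s^{-c}$ is coNEXP-complete for small $c$ and PSPACE-complete for large $c$. The same method shows that a program whose computational privacy survives efficient tampering with its coins is statistically private.

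## 1 Introduction

Differential privacy [DMNS06] is obtained by randomization, and its guarantees depend on the randomness that a program actually receives. Proofs of privacy usually assume independent fair coins. Supplying these is a real concern in large deployments [GL20], and small differences between ideal and implemented sampling can destroy privacy [Mir12].

Dodis, López-Alt, Mironov and Vadhan [DLMV12] proposed to require privacy for every *Santha–Vazirani source* [SV86]. In such a source, each coin may have a small bias that depends on the earlier coins. They showed that additive-noise mechanisms can fail this requirement, while carefully implemented mechanisms meet it. Two programs with the same output distributions under fair coins may therefore differ in whether they are private. This makes the requirement a natural target for program verification.

In this paper we determine the complexity of that verification task for loop-free programs. To our knowledge, the question has not been considered before.

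The fair-coin problem was studied by Gaboardi, Nissim and Purser [GNP20]. They proved that deciding $\varepsilon$-differential privacy is $\mathrm{coNP}^{\#\mathrm P}$-complete, and that deciding $(\varepsilon,\delta)$-differential privacy is in $\mathrm{coNP}^{\#\mathrm P^{\#\mathrm P}}$. For the latter they had to deal with violating events, which may take exponentially many bits to describe. They avoided writing an event down by deciding separately, for each output, whether it should belong to the event. Even for Boolean programs with loops, both problems are in PSPACE [BGG22].

With imperfect coins, the outputs can no longer be treated separately. The best event depends on the source, and the best source depends on the whole event. We show that the two can act as the provers in a two-prover game.

### 1.1 Contributions

Our results hold for every fixed positive bias. All our hard circuits have one input bit and are *perfectly private with fair coins*, so the difficulty comes entirely from the source.

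- **Pure differential privacy.** Deciding $\varepsilon$-differential privacy is PSPACE-complete (Theorem 8). It stays hard when the circuit is promised either to be extremely private or to reveal its input.

- **Approximate differential privacy.** Deciding $(\varepsilon,\delta)$-differential privacy is coNEXP-complete (Theorem 10), and so is unconditionally outside $\mathrm{NP}\cup\mathrm{coNP}$. One imperfect coin suffices (Theorem 13). Unless $\mathrm{PSPACE}=\mathrm{NEXP}$, adding one such coin to a loop-free language makes verification harder than adding loops does.

- **Approximating $\delta$.** Some affine subspace of the outputs always witnesses a violation, with a polynomial loss (Theorem 15). Hence polynomial space suffices to tell a negligible $\delta$ from a noticeable one. In contrast, approximating $\delta$ within a small power of the circuit size is NEXP-hard (Theorem 18).

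**The relation to computational differential privacy.** With fair coins, cryptography can hide a violation of privacy from all efficient observers. This is the basis of computational differential privacy [MPRV09]. Indistinguishability, which is the case $\varepsilon=0$, is known not to survive Santha–Vazirani sources unless the two computations almost always return the same value on the same coins [DOPS04, ACMPS14]. That conclusion is false for positive $\varepsilon$. Masking a bit with one imperfect coin is differentially private, although the two outputs always differ. We prove a statement that holds at every $\varepsilon$: computational privacy that tolerates these sources implies statistical privacy, with no loss in $\varepsilon$ (Corollary 20).

## 2 Preliminaries

**Numbers.** We fix a rational $\gamma\in(0,1)$ and put
$$a=\frac{1+\gamma}{2},\qquad b=\frac{1-\gamma}{2}.$$
Hidden constants may depend on $\gamma$. We write $\alpha=e^\varepsilon\ge1$. In computational problems, $\alpha$ and $\delta$ are rationals given in binary.

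### 2.1 Circuits with imperfect coins

A randomized circuit $\psi$ maps an input $x\in\{0,1\}^n$ and an ordered sequence of coins $r\in\{0,1\}^m$, $m\ge 1$, to an output $\psi(x,r)\in\{0,1\}^\ell$. Its size $|\psi|$ counts all vertices. Such circuits are equivalent to loop-free Boolean programs [GNP20]. We order the coins of a program as they occur in its text.

**Definition 1 ([SV86]).** A *$\gamma$-source* is a distribution $\mu$ on $\{0,1\}^m$ under which, after every proper prefix $h$, the next coin equals $1$ with conditional probability in $[b,a]$.

We write $\mu(h)$ for the probability of the prefix $h$. A *continuation from $h$* is a $\gamma$-source for the coins after $h$. Following one source up to some prefixes, and then switching to continuations from them, gives another $\gamma$-source.

### 2.2 Differential privacy and the decision problems

Two inputs are *neighbors* if they differ in one position. Our upper bounds apply equally to any polynomial-time neighbor relation. For ordered neighbors $x,x'$, the *advantage* of a source $\mu$ and an event $E\subseteq\{0,1\}^\ell$ is
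$$\operatorname{adv}(\mu,E)=\Pr_{r\sim\mu}[\psi(x,r)\in E]-\alpha\Pr_{r\sim\mu}[\psi(x',r)\in E].$$

**Definition 2.** Let $\delta_\gamma(\psi,\varepsilon)$ be the largest advantage over all neighbors, $\gamma$-sources and events. The circuit is *$(\varepsilon,\delta)$-differentially private for $\gamma$-sources* if $\delta_\gamma(\psi,\varepsilon)\le\delta$.

The case $\delta=0$ is the notion of [DLMV12]. As there, the source does not depend on the input. We write $\delta_0(\psi,\varepsilon)$ for the largest advantage with fair coins, and call $\psi$ *perfectly private with fair coins* if $\delta_0(\psi,0)=0$.

**Definition 3.** SV-Decide-$\varepsilon$-DP asks, given $\psi$ and $\alpha$, whether $\delta_\gamma(\psi,\varepsilon)=0$. SV-Decide-$\varepsilon,\delta$-DP asks, given also $\delta$, whether $\delta_\gamma(\psi,\varepsilon)\le\delta$.

### 2.3 What a source can do

**Lemma 4.** For $g:\{0,1\}^m\to\mathbb R$, define $V(r)=g(r)$ on full strings and
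$$V(h)=a\max\{V(h0),V(h1)\}+b\min\{V(h0),V(h1)\}$$
on proper prefixes. Then $V(h)$ is the largest expectation of $g$ over continuations from $h$.

*Proof.* The continuations from $h0$ and $h1$ can be chosen separately. The best choice for the next coin puts weight $a$ on the larger value. ∎

For fixed neighbors and a fixed event, Lemma 4 gives the largest advantage over all sources. The numbers involved have polynomially many bits. So a depth-first evaluation, with membership queries to the event, uses polynomial space and exponential time.

A *steered bit* is the majority of a fresh block of $N$ coins, with $N$ odd. With fair coins it is uniform. By Hoeffding's inequality, a $\gamma$-source can make it equal any chosen function of the earlier coins, except with probability $e^{-\gamma^2N/2}$.

### 2.4 Proof systems and extractors

We use three published results. The first is the protocol behind $\mathrm{IP}=\mathrm{PSPACE}$, run over $\mathbb F_{2^t}$.

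**Fact 5 ([Sha92, She92]).** For a quantified Boolean formula $\Phi$ and an integer $t$, there is a protocol with at most $s=\mathrm{poly}(|\Phi|)$ rounds. Each round is a prover message followed by a challenge in $\{0,1\}^t$, and the transcript is checked in time $\mathrm{poly}(|\Phi|,t)$.

- If $\Phi$ is true, some prover is accepted for all challenges.
- If $\Phi$ is false, the transcript before each challenge determines at most $s$ *lucky* values, and the verifier rejects unless some challenge is lucky.

The second comes from $\mathrm{NEXP}=\mathrm{PCP}(\mathrm{poly},O(1))$ with perfect completeness [BFL91, ALMSS98]. Ask one prover for all $q$ queried bits and the other for one of them, and repeat $t$ times in parallel [Raz98].

**Fact 6.** For $L\in\mathrm{NEXP}$ there are constants $q$ and $c_0>0$ as follows. From $w$ and $t$, one can construct in time $\mathrm{poly}(|w|,t)$ circuits that compute a string $v(u,i)$ for $u\in\{0,1\}^d$ and $i\in[q]^t$, and that decide whether an answer $y\in(\{0,1\}^q)^t$ is *valid* for $u$. Let $y[i]\in\{0,1\}^t$ consist of the bits selected by $i$, one from each block.

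- If $w\in L$, there is a map $\pi$ such that every $u$ has a valid answer $y$ with $y[i]=\pi(v(u,i))$ for all $i$.
- If $w\notin L$, then for all maps $\pi$ and $u\mapsto y_u$, and for uniform $u,i$,
$$\Pr\big[y_u\text{ is valid for }u\text{ and }y_u[i]=\pi(v(u,i))\big]\le2^{-c_0t}.$$

**Fact 7 ([GUV09]).** For every constant $\kappa>0$, every $d$ and every $\eta>0$, there is an explicit map $\mathrm{Ext}:\{0,1\}^N\times[D]\to\{0,1\}^d$ with $N,D\le\mathrm{poly}(d/\eta)$ and the following property. If $X$ has min-entropy at least $\kappa N$ and $p\in[D]$ is uniform and independent of $X$, then $\mathrm{Ext}(X,p)$ is within statistical distance $\eta$ of uniform.

This applies to $N$ coins of a $\gamma$-source, since no string has probability above $a^N$.

## 3 Deciding pure differential privacy

We begin with the case $\delta=0$.

**Theorem 8.** SV-Decide-$\varepsilon$-DP is PSPACE-complete. It is hard for every fixed rational $\alpha>1$.

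### 3.1 SV-Decide-$\varepsilon$-DP is in PSPACE

For a fixed source, the advantage of an event is the sum of the advantages of its elements. So it suffices to check single outputs. We enumerate the neighbors and the outputs, and apply Lemma 4 to each choice.

### 3.2 PSPACE-hardness

The source will play the prover. The next lemma, with any $k$ such that $2^{-k}\le\varepsilon\le k$, completes the proof of Theorem 8.

**Lemma 9.** From $\Phi$ and an integer $k\ge1$, one can construct in time $\mathrm{poly}(|\Phi|,k)$ a circuit $\psi$ with one input bit and one output bit, perfectly private with fair coins, such that:

- if $\Phi$ is false, then $\delta_\gamma(\psi,2^{-k})=0$;
- if $\Phi$ is true, then $\delta_\gamma(\psi,k)\ge1-2^{-k}$.

*Proof.* Let $\eta=b\,8^{-k}$, and choose $t$ with $s^2a^t\le\eta$. On input $z$, the circuit generates a transcript of the protocol in Fact 5. It uses steered bits for the prover's messages and plain coins for the challenges. It then draws a steered bit $c$ and a plain coin $c'$. It outputs $z\oplus c$ if the transcript is accepted, and $c'$ otherwise. Choose the blocks long enough that the total steering error is at most $\eta$.

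With fair coins, the output is uniform on both inputs.

Suppose $\Phi$ is false. Under any source, each challenge is lucky with conditional probability at most $sa^t$. So the transcript is accepted with probability at most $\eta$. Each output therefore has probability at least $(1-\eta)b$, and changing $z$ changes this probability by at most $\eta$. The ratio of probabilities is at most $1+2\eta/b\le 1+2^{-k}\le e^{2^{-k}}$.

Suppose $\Phi$ is true. Steer towards the honest messages and towards $c=0$. The output then equals $z$ with probability at least $1-\eta$. At $\varepsilon=k$ this gives advantage at least $1-(1+e^k)\eta\ge1-2^{-k}$. ∎

## 4 Deciding approximate differential privacy

For $\delta>0$, single outputs no longer suffice. Given $\alpha>1$, put
$$\tau=\min\{1,\alpha-1\},\qquad \delta^*=\frac{ab\tau}{32}.$$

**Theorem 10.** SV-Decide-$\varepsilon,\delta$-DP is coNEXP-complete. It is hard for all fixed rationals $\alpha>1$ and $0<\delta\le\delta^*$.

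### 4.1 SV-Decide-$\varepsilon,\delta$-DP is in coNEXP

To refute privacy, guess two neighbors and the $2^\ell$-bit table of an event. Then compute the largest advantage by Lemma 4 and compare it with $\delta$.

If $\ell=O(\log|\psi|)$, the events can be enumerated in polynomial space. Our reduction therefore uses long outputs.

### 4.2 Hardness

We prove a gap version, which we use again in Section 5. Taking $K\ge\max\{\alpha,1/\delta\}$ gives Theorem 10.

**Lemma 11.** Fix a rational $\alpha>1$ and $L\in\mathrm{NEXP}$. From $w$ and an integer $K\ge2$, one can construct in time $\mathrm{poly}(|w|,K)$ a circuit $\psi$ with one input bit, perfectly private with fair coins, such that:

- if $w\notin L$, then $\delta_\gamma(\psi,\varepsilon)\le1/K$;
- if $w\in L$, then $\delta_\gamma(\psi,\ln K)>\delta^*$.

The source will supply the answers $y$ in Fact 6, and the event will encode $\pi$. The difficulty is that the source also biases the choice of $i$, and can use this to signal its answers. We therefore list all choices and scan the list twice, stopping at each entry with small probability. Only the second scan uses the private bit. To reach it, the source must risk stopping at every entry of the first scan, and this covers whatever it does in the second.

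*Proof.* Choose $k=O(\log K)$ with $2^{-k}\le\delta^*/K$. Then choose $t=O(\log K)$ with $t\ge k$ and
$$2^{(3k-c_0t)/2}\le\frac1{2K}.$$
Take the game of Fact 6, and the extractor of Fact 7 with error $1/(2K)$. For $s\in\mathbb F_{2^t}$, let $H_s(y')$ be the first $k$ bits of the product $sy'$. Two distinct arguments collide with probability $2^{-k}$ over a uniform $s$.

Let $J=[D]\times[q]^t\times\mathbb F_{2^t}\times\{0,1\}^k$. Its size $M$ is $\mathrm{poly}(|w|,K)$. Choose integers $N_1,N_2$ such that
$$\beta:=b^{N_1}\in\Big(\frac b{2M},\frac1{2M}\Big],\qquad \lambda:=a^{N_2}\in(a\tau\beta,\ \tau\beta].$$

On input $z$, the circuit proceeds as follows.

1. Draw $N$ coins $X$, and compute $u_p=\mathrm{Ext}(X,p)$ for every $p\in[D]$.
2. Using steered bits, draw an answer $y_p$ for each $p$ and a mask $c\in\{0,1\}^k$. If some $y_p$ is invalid for $u_p$, output $\bot$. Otherwise define, for $j=(p,i,s,e)\in J$,
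$$A_j=\big(v(u_p,i),\,s,\,H_s(y_p[i])\oplus c\big),\qquad B_j=\big(v(u_p,i),\,s,\,e\oplus c\big).$$
3. For each $j$ in turn, draw $N_1$ coins. If all are $1$, stop and output $B_j$.
4. For each $j$ in turn, draw $N_2$ coins. If all are $1$, stop and output $A_j$ if $z=1$, and $B_j$ if $z=0$.
5. Output $\bot$.

Make the total steering error at most $1/2$. Unrolling the scans gives a circuit of polynomial size. With fair coins, $c$ is uniform and independent of all the other choices, so the output distribution does not depend on $z$.

*Suppose $w\in L$.* Let $E$ consist of all triples $(v,s,H_s(\pi(v)))$. The source steers towards answers that agree with $\pi$. It makes each coin $1$ with probability $b$ in Step 3, and with probability $a$ in Step 4.

With probability at least $1/2$ the steering succeeds, and then every $A_j$ lies in $E$. Step 3 is passed with probability at least $1-\beta M\ge1/2$. Step 4 then stops with probability $1-(1-\lambda)^M\ge\lambda M/2$. Hence
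$$\Pr[\psi(1)\in E]\ge\lambda M/8>2\delta^*.$$
Exactly $2^{-k}M$ of the $B_j$ lie in $E$, so
$$\Pr[\psi(0)\in E]\le(\beta+\lambda)2^{-k}M\le\delta^*/K.$$
The advantage at $\ln K$ exceeds $\delta^*$.

*Suppose $w\notin L$.* Fix any event $E$. For a question $u$, let $\varphi(u)\in[0,1]$ be the maximum of $0$ and of
$$\Pr_{i,s}\big[(v(u,i),s,H_s(y[i])\oplus c)\in E\big]-\Pr_{i,s,e}\big[(v(u,i),s,e)\in E\big]$$
over all valid $y$ and all $c$. Here $i,s,e$ are uniform.

**Claim 12.** For uniform $u$, we have $\mathbb E\,\varphi(u)\le1/(2K)$.

The proof is the calculation in the leftover hash lemma [ILL89]. For each $u$ with $\varphi(u)>0$, fix a maximizing answer $y_u$ and mask. Let $U_c$ be the set of those $u$ whose mask is $c$. For a fixed $c$, define
$$P_v(y')=\Pr_{u,i}\big[u\in U_c,\ v(u,i)=v,\ y_u[i]=y'\big].$$
We have $\sum_v\|P_v\|_1\le1$. Taking $\pi(v)$ to maximize $P_v$ in Fact 6 gives $\sum_v\|P_v\|_\infty\le2^{-c_0t}$.

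Let $Z_{v,s}(e)=P_v(H_s^{-1}(e))-2^{-k}\|P_v\|_1$. By the collision bound,
$$\mathbb E_s\|Z_{v,s}\|_2^2=\sum_{y',y''}P_v(y')P_v(y'')\Big(\Pr_s[H_s(y')=H_s(y'')]-2^{-k}\Big)\le\|P_v\|_\infty\|P_v\|_1.$$
By Cauchy–Schwarz,
$$\mathbb E_u\big[\varphi(u)\mathbf 1_{U_c}(u)\big]\le\sum_v\mathbb E_s\|Z_{v,s}\|_1\le2^{k/2}\sum_v\sqrt{\|P_v\|_\infty\|P_v\|_1}\le2^{(k-c_0t)/2}.$$
Summing over the $2^k$ masks proves the claim.

Now fix any source, and condition on the coins of Steps 1 and 2. Runs that output $\bot$ do so on both inputs and cannot increase the advantage, so assume that the answers are valid. Let $\sigma$ be the conditional probability of reaching Step 4.

Every entry of Step 3 is reached with probability at least $\sigma$. The circuit therefore stops there with probability *at least* $\sigma\beta$. It stops at any given entry of Step 4 with probability *at most* $\sigma\lambda$. A stop in Step 3 gives the same output on both inputs, and contributes $1-\alpha$ to the advantage if that output is in $E$.

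Let $n_A$ and $n_B$ count the indices $j$ with $A_j\in E$ and with $B_j\in E$. Recall that $\lambda\le(\alpha-1)\beta$ and $\lambda M\le1$. For the neighbors $(0,1)$, the conditional advantage is at most
$$\sigma\lambda n_B-(\alpha-1)\sigma\beta n_B\le0.$$
For $(1,0)$, it is at most
$$\sigma\lambda n_A-(\alpha-1)\sigma\beta n_B\ \le\ \frac{\max\{0,n_A-n_B\}}M\ \le\ \frac1D\sum_p\varphi(u_p).$$
The function $\varphi$ does not depend on $X$. By Fact 7 and Claim 12, the expectation of the last expression is at most $1/(2K)+1/(2K)$. ∎

### 4.3 Hardness with one imperfect coin

Consider the variant in which one designated coin may have conditional probability anywhere in $[b,a]$, and every other coin is fair given its predecessors.

**Theorem 13.** With one imperfect coin, deciding $(\varepsilon,\delta)$-differential privacy is coNEXP-complete. It is hard already for $\varepsilon=0$.

*Proof.* The upper bound is as before, with plain averages in Lemma 4 at the fair coins.

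For hardness we use Succinct-3SAT, which is NEXP-complete [PY86]. An instance is a circuit that maps each index in $\{0,1\}^s$ to a clause of three literals. Add the same new variable to every clause, obtaining quadruples $(l_1,l_2,l_3,l_4)$. The formula is satisfiable if and only if some assignment makes no quadruple constant. Indeed, such an assignment can be complemented if necessary to make the new variable false.

Associate eight lists with each quadruple: the six lists $(l_i,l_i,\neg l_j,\neg l_j)$ for $i<j$, and two copies of $(l_1,l_2,l_3,l_4)$. On input $z$, our circuit picks a clause and one of its lists with fair coins. It draws the imperfect coin $c$, and then picks an entry of the list with two fair coins. If this literal has variable $v$ and sign bit $\sigma$, the output is $(v,z\oplus\sigma\oplus c)$. This is perfectly private when $c$ is fair.

Given $E$, let $g(v)=\mathbf 1_E(v,0)-\mathbf 1_E(v,1)$ and $g(\neg v)=-g(v)$. At $\varepsilon=0$, the advantage is $\pm\mathbb E[(-1)^cg(l)]$, where $l$ is the selected literal and the sign depends on the order of the neighbors. The source sees the list before it biases $c$. Its best advantage is thus
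$$\gamma\cdot\mathbb E_{\text{list}}\Big|\frac14\sum_{l\in\text{list}}g(l)\Big|.$$
This is convex in $g$, so its maximum is attained at a $\pm1$-valued $g$. Every such $g$ comes from an event.

For such a $g$, the eight absolute values belonging to a quadruple sum to $0+2$ if it is constant, to $3+1$ if it splits three against one, and to $4+0$ if it splits evenly. The largest advantage is therefore $\gamma/2$ if the formula is satisfiable, and at most $\gamma(1/2-2^{-s-2})$ otherwise. Take $\delta$ to be the latter number. ∎

**Remark 14.** Dependence between coins matters here. For independent coins with unknown biases, the advantage is multilinear in the biases. The worst source then has every bias extreme, so it is described by $m$ bits and can be guessed along with the neighbors.

## 5 Approximating the parameter $\delta$

The events in Section 4 encode exponentially long proofs. We now show that, if we accept a polynomial loss in the advantage, very simple events suffice.

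**Theorem 15.** Let $\psi$ have $m$ coins, and let $\delta=\delta_\gamma(\psi,\varepsilon)>0$. There are neighbors, a $\gamma$-source $\nu$, and an event $R$ defined by $O(\log(2\alpha m/\delta))$ affine equations over $\mathbb F_2$, such that at the same $\varepsilon$,
$$\operatorname{adv}(\nu,R)\ \ge\ \frac b2\Big(\frac{\delta}{4\alpha m}\Big)^{3+1/\gamma}.$$

To see the idea, take an optimal event $E$ and a random set $R$ of small density $\rho$. The part $R\cap E$ has expected advantage $\rho\delta$, but $R\setminus E$ may cancel it. We let the source intervene whenever an output in $R\setminus E$ starts to look likely. An intervention suppresses that output almost completely. Since $R$ is sparse, interventions are rare and hardly disturb the rest of $R$.

### 5.1 Suppressing outputs

Fix neighbors $x,x'$, and write $F(r)=\psi(x,r)$ and $G(r)=\psi(x',r)$. Let $q_h(o)$ be the probability that $G=o$ when the prefix $h$ is completed with *fair* coins. The next bound is of the kind used for the biased coin problem [AR89, BN93].

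**Lemma 16.** For $0\le s\le t$,
$$a\,s^{1+\gamma}+b\,t^{1+\gamma}\le\Big(\frac{s+t}2\Big)^{1+\gamma}.$$
Consequently, for every $h$ and $o$, some continuation from $h$ gives $G=o$ probability at most $q_h(o)^{1+\gamma}$.

*Proof.* Put $s'=s^{1+\gamma}$ and $t'=t^{1+\gamma}$. The left side is affine in $s'$. The right side is the power mean of $s'$ and $t'$ with exponent $1/(1+\gamma)<1$, so it is concave in $s'$. It suffices to check the endpoints. At $s'=t'$ the two sides agree. At $s'=0$ the inequality says that $1-\gamma\le2^{-\gamma}$, which holds.

For the consequence, always put weight $a$ on the child with the smaller value of $q(o)$, and use induction from the full strings. ∎

Fix a source $\mu$. A *marking* is a set $\mathcal T$ of pairs $(h,o)$, together with a continuation $\nu_{h,o}$ from $h$ for each pair in which $h$ is nonempty. When $h$ is empty, we read every term involving $\nu_{h,o}$ as zero.

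A string $r$ is *$o$-marked* if $(h,o)\in\mathcal T$ for some prefix $h$ of $r$, possibly $r$ itself. Let $N_F$ be the set of $r$ that are not $F(r)$-marked, and define $N_G$ likewise. Put
$$\Delta=\mu(N_F)-\alpha\mu(N_G),\qquad W=\sum_{(h,o)\in\mathcal T}\mu(h),\qquad S=\sum_{(h,o)\in\mathcal T}\mu(h)\,\nu_{h,o}(G=o).$$

For an event $R$, define a source $\mu_R$ as follows. It follows $\mu$ until the first nonempty prefix $h$ such that $(h,o)\in\mathcal T$ for some $o\in R$. It then switches to $\nu_{h,o}$ for the least such $o$.

**Lemma 17.** Let $\rho=2^{-j}$, and suppose that $\Gamma=\rho(\Delta-\alpha S-2\alpha\rho W)$ is positive. Then $\operatorname{adv}(\mu_R,R)\ge\Gamma$ for some $R$ defined by $j$ affine equations.

*Proof.* Define
$$\begin{aligned}Y(R)={}&\mu(N_F,\,F\in R)-\alpha\,\mu(N_G,\,G\in R)\\&-\sum_{(h,o)\in\mathcal T,\ o\in R}\mu(h)\Big[\mu(N_F,\,F\in R\mid h)+\alpha\,\nu_{h,o}(G\in R)\Big].\end{aligned}$$

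We first show that $Y(R)>0$ implies $\operatorname{adv}(\mu_R,R)\ge Y(R)$. If the sum contained a pair with empty $h$, its summand would cancel the first term and give $Y(R)\le0$. So there is no such pair. It follows that a string with $G\in R$ on which no switch occurs belongs to $N_G$.

The sources $\mu_R$ and $\mu$ give the same probability to each string without a switch, and to each switching prefix. Summing over the pairs $(h,o)$ at which a switch occurs, we get
$$\mu_R(F\in R)\ge\mu(N_F,\,F\in R)-\sum\mu(h)\,\mu(N_F,\,F\in R\mid h),$$
$$\mu_R(G\in R)\le\mu(N_G,\,G\in R)+\sum\mu(h)\,\nu_{h,o}(G\in R).$$
These pairs are among those in the definition of $Y(R)$, and all summands there are nonnegative. This proves the implication.

Now let $R$ be the solution set of $j$ independent, uniformly random affine equations. The events $o\in R$ are pairwise independent and have probability $\rho$. So the first line of $Y(R)$ has expectation $\rho\Delta$.

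Fix $(h,o)\in\mathcal T$ and condition on $o\in R$. A string in $N_F$ that extends $h$ has $F\ne o$. Hence the bracket has conditional expectation at most
$$\rho+\alpha\big(\nu_{h,o}(G=o)+\rho\big).$$
Thus $\mathbb E\,Y(R)\ge\rho\Delta-\rho\big(\alpha S+(1+\alpha)\rho W\big)\ge\Gamma$, and some $R$ has $Y(R)\ge\Gamma$. ∎

*Proof of Theorem 15.* Choose neighbors, a source $\mu$ and an event $E$ with advantage $\delta$. Set
$$\theta=b\Big(\frac\delta{4\alpha m}\Big)^{1+1/\gamma}.$$
Put $(h,o)$ in $\mathcal T$ when $o\notin E$ and $\mu(G=o\mid h)\ge\theta$, and no proper prefix of $h$ satisfies this inequality. Let $\nu_{h,o}$ minimize the probability of $G=o$. We bound $\Delta$, $W$ and $S$.

No string is $o$-marked for $o\in E$. Every $r$ with $G(r)\notin E$ is $G(r)$-marked, since the conditional probability at $r$ itself is $1$. So $N_F\supseteq\{F\in E\}$ and $N_G=\{G\in E\}$, and $\Delta\ge\delta$.

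For a fixed $o$, no marked prefix extends another. Therefore
$$\theta W\le\sum_{(h,o)\in\mathcal T}\mu(h)\,\mu(G=o\mid h)\le\sum_o\mu(G=o)=1.$$

Finally, let $(h,o)\in\mathcal T$ with $h$ nonempty. The conditional probability of $G=o$ at the parent of $h$ is below $\theta$, so $\mu(G=o\mid h)<\theta/b$. Together with Lemma 16, this gives
$$\nu_{h,o}(G=o)\le\min\big\{q_h(o)^{1+\gamma},\ \theta/b\big\}\le q_h(o)\,(\theta/b)^{\gamma/(1+\gamma)}=q_h(o)\,\frac{\delta}{4\alpha m}.$$
The second inequality bounds a minimum by a weighted geometric mean. For every $h$ we have $\sum_oq_h(o)=1$, and the probabilities $\mu(h)$ of all nonempty prefixes sum to $m$. Hence $\alpha S\le\delta/4$.

Choose $\rho=2^{-j}$ in $\big(\delta\theta/(16\alpha),\ \delta\theta/(8\alpha)\big]$. Then $j=O(\log(2\alpha m/\delta))$ and $2\alpha\rho W\le\delta/4$. Lemma 17 gives advantage at least
$$\frac{\rho\delta}2\ge\frac{\delta^2\theta}{32\alpha}\ge\frac b2\Big(\frac\delta{4\alpha m}\Big)^{3+1/\gamma}.\qquad∎$$

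### 5.2 A transition from coNEXP to PSPACE

Fix a rational $\alpha>1$. For a constant $c>0$, let $\mathrm{Gap}_c$ be the following promise problem on sufficiently large circuits: accept if $\delta_\gamma(\psi,\varepsilon)\le|\psi|^{-c}$, and reject if $\delta_\gamma(\psi,\varepsilon)>\delta^*$.

**Theorem 18.** There are constants $0<c_1<c_2$ such that $\mathrm{Gap}_c$ is coNEXP-complete for $c\le c_1$ and PSPACE-complete for $c\ge c_2$.

*Proof.* Membership in coNEXP follows from Section 4.1. Apply Lemma 11 to a NEXP-complete language with $K=|w|$. For long enough $w$, we have $K\ge\alpha$ and $|w|\le|\psi|\le|w|^C$ for a constant $C$, after padding if necessary. Then $1/K\le|\psi|^{-1/C}$, so we can take $c_1=1/C$.

An affine subspace of $\{0,1\}^\ell$ has a description of $O(\ell^2)$ bits. By Lemma 4, the largest advantage over neighbors, sources and affine events can therefore be computed in polynomial space. This number never exceeds $\delta_\gamma(\psi,\varepsilon)$. If $\delta_\gamma(\psi,\varepsilon)>\delta^*$, then Theorem 15 and $m\le|\psi|$ show that it exceeds $|\psi|^{-c_2}$, for a suitable constant $c_2$. So it decides $\mathrm{Gap}_c$ for $c\ge c_2$. Lemma 9 gives PSPACE-hardness for every $c$. ∎

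In particular, unless $\mathrm{PSPACE}=\mathrm{NEXP}$, Theorem 15 must lose a factor that is polynomial in the circuit size, even when $\delta$ is constant.

### 5.3 Computational privacy

The event in Theorem 15 is efficient, but the source need not be. If the violation occurs with fair coins, the source can be made efficient too.

**Theorem 19.** Let $\delta=\delta_0(\psi,\varepsilon)>0$. There are neighbors, an affine event and a $\gamma$-source with advantage at least
$$\frac{\delta^2}{384\alpha}\Big(\frac\delta{4\alpha}\Big)^{1/\gamma},$$
such that the next-coin probabilities of the source are computed by a circuit of size $\mathrm{poly}(|\psi|,\alpha/\delta)$.

The proof is in Appendix A.

Consider a polynomial-size family of circuits, with $\alpha$ polynomially bounded. Following [MPRV09], call it *computationally $\varepsilon$-private* for a class of sources if every sequence of neighbors, sources from the class, and events decided by polynomial-size circuits has at most negligible advantage.

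**Corollary 20.** If the family is computationally $\varepsilon$-private for all $\gamma$-sources, then $\delta_\gamma(\psi,\varepsilon)$ is negligible. If it is computationally $\varepsilon$-private for the $\gamma$-sources computed by polynomial-size circuits, then $\delta_0(\psi,\varepsilon)$ is negligible.

*Proof.* Otherwise the quantity in question is at least an inverse polynomial infinitely often. Theorem 15 or Theorem 19, respectively, then gives inverse-polynomial advantage infinitely often, with events decided by circuits of size $O(\ell^2)$. ∎

## 6 Related work

The closest work is [GNP20], whose model and decision problems we adapt. Bun, Gaboardi and Glinskih [BGG22] proved PSPACE-completeness of pure and approximate privacy for Boolean programs with loops. Murtagh and Vadhan [MV16] studied the complexity of optimal composition. Barthe et al. [BCJSV20] gave decidability and undecidability results for richer languages. All of these works assume that the randomness has a known distribution.

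Privacy for Santha–Vazirani sources was introduced in [DLMV12], and Dodis and Yao [DY15] considered more general sources. These papers construct mechanisms or rule them out. They do not study the verification of a given program.

Dodis, Ong, Prabhakaran and Sahai [DOPS04] showed that many cryptographic tasks are impossible with such sources. Austrin et al. [ACMPS14] obtained efficient attacks by greedily biasing the coins. Theorems 15 and 19 are counterparts of these results for positive $\varepsilon$, and our continuation is also greedy. The new step is to combine a sparse random event with rare interventions, which preserves the multiplicative factor $\alpha$.

Ghazi et al. [GIKKM23] gave, under cryptographic assumptions, a task that can be solved with computational but not statistical privacy. By Corollary 20, no efficient solution to such a task remains private under efficient tampering.

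Several of our reductions build on familiar ideas. Lemma 9 is a game against nature [Pap85], and the soundness of interactive proofs with imperfect coins is known from [DOPS04]. Enumerating all seeds of an extractor is the usual way to simulate randomized computation with a weak source [Zuc96]. The first scan in Lemma 11 plays a role similar to the privacy blanket of [BBGN19]. The optimization in Theorem 13 is a classical XOR game, and succinct games of this kind are known to be NEXP-hard [CHTW04].

## 7 Conclusions and future work

**Verifying privacy with imperfect coins.** Pure privacy is PSPACE-complete and approximate privacy is coNEXP-complete. Knowing that the program is perfectly private with fair coins does not help in either case. Our coNEXP-hardness proof for $\varepsilon=0$ uses some fair coins, and we leave open that case when all coins are imperfect.

**Searching for counterexamples.** A tool that only needs to separate negligible from noticeable $\delta$ can restrict its search to affine events. That search reduces to quantified Boolean formulas. It would be interesting to know whether it is practical for the samplers used in privacy libraries.

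**Locating the transition.** Our constants $c_1$ and $c_2$ do not match, and we do not know how the threshold depends on $\gamma$. We also leave open the complexity when $\gamma$ decreases with the number of coins.

## References

[ACMPS14] P. Austrin, K.-M. Chung, M. Mahmoody, R. Pass, K. Seth. On the impossibility of cryptography with tamperable randomness. CRYPTO 2014.

[ALMSS98] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

[AR89] N. Alon, M. Rabin. Biased coins and randomized algorithms. *Advances in Computing Research*, 1989.

[BBGN19] B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO 2019.

[BCJSV20] G. Barthe, R. Chadha, V. Jagannath, A. P. Sistla, M. Viswanathan. Deciding differential privacy for programs with finite inputs and outputs. LICS 2020. arXiv:1910.04137.

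[BFL91] L. Babai, L. Fortnow, C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, 1991.

[BGG22] M. Bun, M. Gaboardi, L. Glinskih. The complexity of verifying Boolean programs as differentially private. CSF 2022. arXiv:2309.04642.

[BN93] R. Boppana, B. Narayanan. The biased coin problem. STOC 1993.

[CHTW04] R. Cleve, P. Høyer, B. Toner, J. Watrous. Consequences and limits of nonlocal strategies. CCC 2004.

[DLMV12] Y. Dodis, A. López-Alt, I. Mironov, S. Vadhan. Differential privacy with imperfect randomness. CRYPTO 2012.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[DOPS04] Y. Dodis, S. J. Ong, M. Prabhakaran, A. Sahai. On the (im)possibility of cryptography with imperfect randomness. FOCS 2004.

[DY15] Y. Dodis, Y. Yao. Privacy with imperfect randomness. CRYPTO 2015.

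[GIKKM23] B. Ghazi, R. Ilango, P. Kamath, R. Kumar, P. Manurangsi. Towards separating computational and statistical differential privacy. FOCS 2023. arXiv:2301.00104.

[GL20] S. Garfinkel, P. Leclerc. Randomness concerns when deploying differential privacy. WPES 2020.

[GNP20] M. Gaboardi, K. Nissim, D. Purser. The complexity of verifying loop-free programs as differentially private. ICALP 2020. arXiv:1911.03272.

[GUV09] V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 2009.

[ILL89] R. Impagliazzo, L. Levin, M. Luby. Pseudo-random generation from one-way functions. STOC 1989.

[Mir12] I. Mironov. On significance of the least significant bits for differential privacy. CCS 2012.

[MPRV09] I. Mironov, O. Pandey, O. Reingold, S. Vadhan. Computational differential privacy. CRYPTO 2009.

[MV16] J. Murtagh, S. Vadhan. The complexity of computing the optimal composition of differential privacy. TCC 2016.

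[Pap85] C. Papadimitriou. Games against nature. *JCSS*, 1985.

[PY86] C. Papadimitriou, M. Yannakakis. A note on succinct representations of graphs. *Information and Control*, 1986.

[Raz98] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

[Sha92] A. Shamir. IP = PSPACE. *J. ACM*, 1992.

[She92] A. Shen. IP = PSPACE: simplified proof. *J. ACM*, 1992.

[SV86] M. Santha, U. Vazirani. Generating quasi-random sequences from semi-random sources. *JCSS*, 1986.

[Zuc96] D. Zuckerman. Simulating BPP using a general weak random source. *Algorithmica*, 1996.

## A Proof of Theorem 19

An efficient source cannot test membership in an optimal event. Instead, it decides whether to suppress an output from estimates at the current prefix.

Let $\mu$ be uniform, and choose neighbors attaining $\delta$. Let $f_h(o)=\mu(F=o\mid h)$ and $d_h(o)=f_h(o)-\alpha q_h(o)$. Writing $d(o)$ for the value at the empty prefix, we have $\delta=\sum_o\max\{0,d(o)\}$. Set
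$$\theta=\frac13\Big(\frac\delta{4\alpha}\Big)^{1/\gamma},\qquad \xi=\frac{\delta\theta}{48\alpha m}\le\frac\theta2.$$

**Estimates.** Draw $O((m+\ell)/\xi^2)$ uniform strings. For each $h$, overwrite their first $|h|$ bits with $h$, and let $\hat f_h(o)$ and $\hat q_h(o)$ be the resulting frequencies of $F=o$ and $G=o$. By Hoeffding's inequality and a union bound, some sample makes all these estimates accurate to within $\xi$. Fix such a sample. The estimates are exact on full strings.

**The marking.** Let $\mathcal T_0$ consist of the pairs $(h,o)$ such that $\hat q_h(o)\ge\theta$ and no proper prefix of $h$ satisfies this inequality. Let $\mathcal T\subseteq\mathcal T_0$ consist of those pairs with $\hat f_h(o)<\alpha\hat q_h(o)$.

Every string with $G=o$ extends exactly one $h$ with $(h,o)\in\mathcal T_0$. Hence $\sum_{\mathcal T_0}\mu(h)q_h(o)=1$. Since $q_h(o)\ge\theta/2$ on $\mathcal T_0$,
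$$W\le W_0:=\sum_{(h,o)\in\mathcal T_0}\mu(h)\le2/\theta.$$

**Bounding $\Delta$.** Write $\Delta=\sum_o\Delta_o$, where $\Delta_o=\mu(N_F,F=o)-\alpha\mu(N_G,G=o)$. Then
$$\Delta_o=d(o)-\sum_{h:(h,o)\in\mathcal T}\mu(h)d_h(o)\qquad\text{and}\qquad\Delta_o\ge\sum_{h:(h,o)\in\mathcal T_0\setminus\mathcal T}\mu(h)d_h(o).$$
The inequality holds because $G\neq o$ on strings that extend no $h$ with $(h,o)\in\mathcal T_0$.

We have $d_h(o)\le2\alpha\xi$ on $\mathcal T$, and $d_h(o)\ge-2\alpha\xi$ on $\mathcal T_0\setminus\mathcal T$. Use the equality when $d(o)>0$ and the inequality otherwise. This gives
$$\Delta\ge\delta-2\alpha\xi W_0\ge\delta-\delta/12.$$

**Bounding $S$.** Let $\nu_{h,o}$ always put weight $a$ on the child with the smaller estimate $\hat q(o)$. If this orders the true values $s\le t$ incorrectly, then $t-s\le2\xi$. The inequality of Lemma 16 then holds with additive error at most $t^{1+\gamma}-s^{1+\gamma}\le4\xi$. By induction,
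$$\nu_{h,o}(G=o)\le q_h(o)^{1+\gamma}+4m\xi.$$
If $(h,o)\in\mathcal T$ and $h$ is nonempty, the estimate at the parent of $h$ is below $\theta$. So $q_h(o)\le2(\theta+\xi)\le3\theta$, and
$$\alpha S\le\alpha(3\theta)^\gamma+4\alpha m\xi W_0\le\delta/4+\delta/6.$$

**Conclusion.** We have shown that $\Delta-\alpha S\ge\delta/2$. Choose $\rho=2^{-j}$ in $\big(\delta\theta/(32\alpha),\ \delta\theta/(16\alpha)\big]$, so that $2\alpha\rho W\le\delta/4$. Lemma 17 gives an affine event $R$ with
$$\operatorname{adv}(\mu_R,R)\ge\frac{\rho\delta}4\ge\frac{\delta^2\theta}{128\alpha}=\frac{\delta^2}{384\alpha}\Big(\frac\delta{4\alpha}\Big)^{1/\gamma}.$$

To compute the next-coin probability of $\mu_R$, evaluate $F$ and $G$ on the fixed sample at every prefix of the current string, and at its two children. Every output with $\hat q_h(o)\ge\theta$ appears among these evaluations. We can therefore determine whether a switch has occurred, for which output, and which child to favor. With the sample and $R$ hard-wired, this takes a circuit of size $\mathrm{poly}(|\psi|,1/\xi)=\mathrm{poly}(|\psi|,\alpha/\delta)$. ∎
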